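# When Rewriting Makes Three-valued Monitoring of Out-of-order Streams Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that receives messages late, out of order, or not at all sees a trace with gaps. Basin, Klaedtke, and Zălinescu monitor such traces by evaluating the specification compositionally in Kleene's three-valued logic. This is sound, but it can withhold forever a verdict that holds however the gaps are filled. We study when this loss can be removed by rewriting the specification and leaving the monitor unchanged. We assume propositional specifications and messages that describe their events in full. Every LTL formula with past has a computable equivalent LTL formula on which the three-valued semantics loses no verdict. Every MTL formula whose timing constraints are all deadlines has a computable equivalent formula, with freeze quantifiers over timestamps, on which it loses no violation. Both results are maximal among the fragments obtained by adding metric until and since connectives, with prescribed polarities, to LTL.

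## 1 Introduction

A monitor for a distributed system learns about events through messages, and the network may delay, reorder, or drop them. The monitor therefore knows some stretches of the trace, separated by gaps in which any number of events may have occurred. Ideally, it reports a verdict as soon as all ways of filling the gaps agree on it. A monitor that does so is *complete*.

Basin, Klaedtke, and Zălinescu [3] developed a monitor for this setting. It evaluates a formula of the real-time logic MTL, possibly with freeze quantifiers, connective by connective over the values true, false, and unknown. It reports every verdict that this evaluation yields, a guarantee they call *observational completeness*. They point out that this is weaker than completeness. They also note that for in-order streams, completeness for LTL is obtained by preprocessing the formula into an automaton [4], and that this has no obvious counterpart for out-of-order streams [3, Section 3.4].

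The difference matters most when messages are lost. Suppose that $p$ is seen to be true, a message goes missing, and $p$ is then seen to be false. The requirement $\Box(p\to\mathsf Xp)$ has certainly been violated. Yet no individual step is known to violate it, so the monitor may stay silent forever. For the equivalent formula $\Box(p\to\Box p)$, the same monitor reports the violation at once.

In this paper, we ask whether such a repair always exists. There are reasons to expect that it does not. Completeness quantifies over all fillings of unboundedly many gaps, which is a second-order condition, and related rewriting problems have negative answers [12, 18]. However, a gap of unknown length can absorb any piece of a trace. We use this to show that, for the specifications below, a certain violation is already certain from boundedly many gap-free stretches. A formula can search for those stretches.

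Our contributions are as follows. They concern propositional specifications and messages that describe their events in full.

First, every LTL formula with past can be rewritten into an LTL formula for which the monitor of [3] is complete. A single formula serves for both verdicts, at all time points, and for any number of gaps.

Second, every MTL formula whose timing constraints are deadlines can be rewritten so that the monitor is complete for violations. Deadlines may be nested and may refer to the past or the future. The new formula freezes and compares timestamps.

Third, adding any other metric until or since connective destroys the second result, and adding any timed one destroys the first. This holds even if the new formula may use arbitrary predicates on timestamps.

The paper is organized as follows. Section 2 gives preliminaries and Section 3 states the results. Sections 4 and 5 construct the rewritings, and Section 6 establishes their limits. Section 7 draws the consequences for monitoring. Sections 8 and 9 discuss related work and conclude.

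## 2 Preliminaries

In this section, we recall the setting of [3] and the facts about LTL that we use.

*Truth Values.* The values are $\mathsf t$, $\mathsf f$, and $\bot$ (unknown). The first two are *Boolean*. Conjunction and disjunction are minimum and maximum in the order $\mathsf f<\bot<\mathsf t$. Negation exchanges $\mathsf t$ and $\mathsf f$ and fixes $\bot$.

*Timed Words.* Let $P$ be a finite set of propositions and $\Sigma=2^P$. A *timed word* is an infinite sequence of *events* $(\tau_i,a_i)\in\mathbb Q_{\ge0}\times\Sigma$ whose timestamps are strictly increasing and unbounded.

*Metric Temporal Logic.* Formulas are built from $\mathsf t$ and propositions with $\neg$, $\vee$, $\mathsf X_I$ (next), $\mathsf Y_I$ (previous), $\mathsf U_I$, and $\mathsf S_I$. Here $I\subseteq\mathbb Q_{\ge0}$ is a nonempty interval with rational or infinite bounds. We exclude the trivial interval $\{0\}$.

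The formula $\mathsf X_I\alpha$ holds at $i$ if $\tau_{i+1}-\tau_i\in I$ and $\alpha$ holds at $i+1$. The formula $\alpha\,\mathsf U_I\,\beta$ holds at $i$ if $\beta$ holds at some $j\ge i$ with $\tau_j-\tau_i\in I$, and $\alpha$ holds at all $k$ with $i\le k<j$. The past connectives are the mirror images, with $\mathsf Y_I\alpha$ false at $0$.

We write $\Diamond_I\beta$ for $\mathsf t\,\mathsf U_I\,\beta$ and $\blacklozenge_I\beta$ for $\mathsf t\,\mathsf S_I\,\beta$. Their duals are $\Box_I$ and $\blacksquare_I$. We omit $I=[0,\infty)$ and write $\Diamond^+$ for $\Diamond_{(0,\infty)}$. A connective is *untimed* if its interval is $[0,\infty)$ or $(0,\infty)$. An *LTL formula* has only untimed connectives.

*Observations.* An *observation* $w$ consists of finitely many *time points* $(\tau,a)\in\mathbb Q_{\ge0}\times\Sigma$ with distinct timestamps, and a set of *gaps*. The timestamps split the rest of $\mathbb Q_{\ge0}$ into intervals. The gaps are some of these intervals and always include the unbounded one. The *positions* of $w$ are its time points and gaps in temporal order. A *segment* is a maximal sequence of time points with no gap between them.

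These are the observations of [3] in which the letter at each time point is fully known. Remark 6.2 shows that this restriction is necessary.

A *completion* of $w$ is a timed word that contains every time point of $w$ as an event, and whose other events lie in gaps. Since time is dense, a bounded gap can hold any finite sequence of letters, and the last gap any infinite one.

*Three-valued Semantics.* We write $[\![\alpha]\!]_i$ for the value of $\alpha$ at position $i$ of an observation. Propositions have their known values at time points and the value $\bot$ at gaps. The constant $\mathsf t$ and the Boolean connectives are evaluated positionwise.

Let $\mathrm{tp}(i)$ be $\mathsf t$ for a time point and $\bot$ for a gap. For $i\le j$, consider the nonnegative differences between a time in position $j$ and a time in position $i$. Let $\mathrm{mc}_I(j,i)$ be $\mathsf t$ if all of them lie in $I$, $\mathsf f$ if none does, and $\bot$ otherwise. Then

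$$[\![\alpha\,\mathsf U_I\,\beta]\!]_i=\bigvee_{j\ge i}\Big(\mathrm{tp}(j)\wedge\mathrm{mc}_I(j,i)\wedge[\![\beta]\!]_j\wedge\bigwedge_{i\le k<j}\big(\mathrm{tp}(k)\to[\![\alpha]\!]_k\big)\Big),$$

$$[\![\mathsf X_I\alpha]\!]_i=\bigvee_{k=0}^{2}\big(g_k\wedge\mathrm{mc}_I(i+k,i)\wedge[\![\alpha]\!]_{i+k}\big),$$

where $g_0=\neg\mathrm{tp}(i)$, $g_1=\mathrm{tp}(i)\wedge\mathrm{tp}(i+1)$, and $g_2=\neg\mathrm{tp}(i+1)$. Disjuncts that mention nonexistent positions are $\mathsf f$. The past connectives are again the mirror images.

This semantics is *sound*: a Boolean value at a time point is the formula's value there in every completion [3, Section 3.3].

*Clocked Formulas.* The logic of [3] has freeze quantifiers over registers and admits rigid predicates. A *clocked formula* is a closed formula of this logic with one register, which stores the current timestamp. Thus ${\downarrow}x.\,\alpha$ binds $x$ to the current timestamp, and leaves $x$ undefined at a gap. The rigid predicates are the *difference constraints* $x-y\sim c$ and $x\sim c$, with $c\in\mathbb Q$ and ${\sim}\in\{<,\le,=,\ge,>\}$. A constraint has its Boolean value at a time point if its variables are defined, and is $\bot$ otherwise.

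*Star-free Languages.* We use the following standard facts, all of which are effective.

1. Every LTL formula is equivalent, at all positions, to a Boolean combination of formulas with only past connectives and formulas with only future connectives [11].
2. A language of finite nonempty words is star-free iff a finite aperiodic monoid recognizes it, iff a future LTL formula defines it, iff its minimal automaton is *counter-free*. The last condition means that a word that permutes a set of states fixes each of them. Star-free languages are closed under Boolean operations, concatenation, and quotients [8].
3. Let $L$ be an LTL-definable language of finite or of infinite words. There is a morphism $h:\Sigma^*\to M$ into a finite aperiodic monoid such that replacing a finite factor by one with the same image never changes membership in $L$ [8].

## 3 Exact Formulas for Monitoring

In this section, we define what a rewriting should achieve and state our results.

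**Definition 3.1.** A formula $\varphi$ is *refuted* at a time point $\tau$ of $w$ if it is false at $\tau$ in every completion of $w$. It is *violation-complete* if, in every observation, it has the value $\mathsf f$ at every time point where it is refuted. It is *exact* if both $\varphi$ and $\neg\varphi$ are violation-complete. A *rewriting* of $\varphi$ is a formula that agrees with $\varphi$ at every event of every timed word.

An occurrence of a connective is *positive* if it is under an even number of negations, and *negative* otherwise.

**Definition 3.2.** An occurrence of a temporal connective with interval $I$ is a *deadline* if it is positive and $\inf I=0$, or negative and $\sup I=\infty$. In a *deadline formula*, all occurrences of temporal connectives are deadlines.

Untimed connectives are deadlines in both polarities.

**Example 3.3.** Consider the deadline formula
$$\Box(\mathit{req}\to\Diamond_{(0,1]}\mathit{ack})\wedge\Box(\mathit{stop}\to\Box\neg\mathit{ack}).$$
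Suppose that $\mathit{stop}$ is observed at time $0$, $\mathit{req}$ is observed at time $2$, and no $\mathit{ack}$ is observed. The formula is refuted at time $0$. But if a lost message leaves the gap $(2,2.5)$ open, both conjuncts can keep the value $\bot$ forever. ◁

**Theorem 3.4.** *For every LTL formula, one can compute an exact rewriting in LTL.*

**Theorem 3.5.** *For every deadline formula, one can compute a violation-complete clocked rewriting.*

Let $\mathcal O$ be a set of connectives $\mathsf U_I$ and $\mathsf S_I$, each paired with a polarity. The fragment $\mathrm{MTL}[\mathcal O]$ allows all untimed connectives, and the members of $\mathcal O$ in their given polarities. The number of propositions is not restricted.

**Theorem 3.6.**

*(a) All formulas of $\mathrm{MTL}[\mathcal O]$ have violation-complete clocked rewritings iff every member of $\mathcal O$ is a deadline.*

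*(b) All formulas of $\mathrm{MTL}[\mathcal O]$ have exact clocked rewritings iff every member of $\mathcal O$ is untimed.*

*Both statements remain true if rewritings may use arbitrary rigid predicates on timestamps.*

## 4 Rewriting in the Untimed Setting

In this section, we prove Theorem 3.4. It is not enough to build one formula that detects satisfaction and another that detects violation. To combine them, we need the first to be $\mathsf f$, and not merely $\bot$, when the specification is refuted. We therefore start with formulas that follow an automaton and yield either Boolean value without delay.

### 4.1 Following an Automaton

Consider formulas built from atoms with the Boolean connectives, $\mathsf X$, and $\mathsf U$. A *stretch* is a finite nonempty sequence of three-valued assignments to the atoms. We evaluate formulas on it by
$$[\mathsf X\alpha]_i=[\alpha]_{i+1},\qquad[\alpha\,\mathsf U\,\beta]_i=[\beta]_i\vee([\alpha]_i\wedge[\alpha\,\mathsf U\,\beta]_{i+1}),$$
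where every formula has the value $\bot$ one step past the end.

We repeatedly use the following *transfer principle*. Substitute formulas for the atoms, and form a stretch from their values at consecutive positions of a segment, a word, or a longer stretch. Then every Boolean value computed on the stretch is also the value of the substituted formula. Indeed, the latter values obey the same recurrences within the stretch. At its last position, $\alpha\,\mathsf U\,\beta$ has the value $[\beta]\vee([\alpha]\wedge z)$ for some $z$. Finally, replacing $\bot$ by a Boolean value never changes a Boolean result.

Let $A$ be a finite alphabet whose letters are atoms. A stretch with positions $0,\dots,j$ *spells* $a_0\cdots a_{j-1}$ if, at each $k<j$, the atom $a_k$ is $\mathsf t$ and all other letters are $\mathsf f$. Nothing is assumed about the letters at $j$.

**Lemma 4.1.** *Let $A$ act counter-freely on a finite set $Q$. One can compute formulas $R_q$, for $q\in Q$, over the letters and further atoms $\eta_r,\theta_r$, for $r\in Q$, with the following properties. Write $q_k=qa_0\cdots a_{k-1}$.*

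*(T) If a stretch spells $a_0\cdots a_{j-1}$, $\eta_{q_k}$ is $\mathsf t$ at each $k<j$, and $\theta_{q_j}$ is $\mathsf t$ at $j$, then $R_q$ is $\mathsf t$ at $0$.*

*(F) If a stretch spells $a_0\cdots a_{j-1}$, $\theta_{q_k}$ is $\mathsf f$ at each $k\le j$, and $\eta_{q_j}$ is $\mathsf f$ at $j$, then $R_q$ is $\mathsf f$ at $0$.*

*(N) Consider a finite or infinite word under the Boolean semantics, with exactly one letter $a_k$ true at each position $k$. If $\theta_{q_k}$ is false at every $k$, then $R_q$ is false at $0$.*

*Proof.* We use Wilke's induction [23], first on $|Q|$ and then on $|A|$. If all letters act as the identity, take $R_q=\eta_q\,\mathsf U\,\theta_q$. Otherwise, counter-freeness gives a letter $c$ with $Q'=Qc\subsetneq Q$.

Let $B=A\setminus\{c\}$, and let $R^B_q$ be the formulas for $B$. For a family $\zeta=(\zeta_r)_{r\in Q}$ of formulas, let $E_q(\zeta)$ be $R^B_q$ with $\eta_r\wedge\neg c$ in place of $\eta_r$ and $\zeta_r$ in place of $\theta_r$.

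Let $T_{p,p'}$ be $R^B_p$ with $\neg c$ in place of $\eta_r$, and with $\theta_r$ replaced by $c$ if $rc=p'$ and by $\mathsf f$ otherwise. At the start of a known factor $uc\in B^*c$, this formula is $\mathsf t$ if $puc=p'$ and $\mathsf f$ otherwise, by (T) and (F).

Let $A'$ be the set of maps $Q'\to Q'$ induced by words in $B^*c$. It acts counter-freely, so we have formulas $R'_p$ for $p\in Q'$. Obtain $S_p$ from $R'_p$ by relativizing the connectives,
$$\mathsf X\alpha\mapsto\mathsf X(\neg c\,\mathsf U\,(c\wedge\alpha)),\qquad\alpha\,\mathsf U\,\beta\mapsto(c\to\alpha)\,\mathsf U\,(c\wedge\beta),$$
and then substituting for its atoms $g\in A'$, $\eta'_s$, and $\theta'_s$:
$$g\mapsto\mathsf X\bigwedge_{s\in Q'}T_{s,g(s)},\qquad\eta'_s\mapsto\mathsf XE_s\big((\eta_r\wedge c)_r\big),\qquad\theta'_s\mapsto\mathsf XE_s\big((\theta_r)_r\big).$$
Finally, let $R_q=E_q(\zeta)$, where $\zeta_r=\theta_r\vee(\eta_r\wedge c\wedge S_{rc})$.

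For (T) and (F), let $i_1<\dots<i_m$ be the positions below $j$ that carry $c$. If $m=0$, both claims follow directly from those for $B$, so let $m\ge1$. The relativized connectives obey the recurrences along $i_1,\dots,i_m$, so the transfer principle applies to this subsequence. It spells the maps induced by the factors between consecutive occurrences of $c$. Its state at $i_l$ is $q_{i_l+1}$. Below, all atoms and formulas are indexed by the current state.

Assume the hypothesis of (T). By (T) for $B$, the substitute for $\eta'$ is $\mathsf t$ at $i_1,\dots,i_{m-1}$, and that for $\theta'$ is $\mathsf t$ at $i_m$. By (T) for $A'$, $S$ is $\mathsf t$ at $i_1$, and hence so is $\zeta$. Now apply (T) for $B$ to the positions $0,\dots,i_1$.

Assume the hypothesis of (F). The formula $\eta\wedge\neg c$ is $\mathsf f$ at each $i_l$ and at $j$. By (F) for $B$, the substitute for $\theta'$ is therefore $\mathsf f$ at $i_1,\dots,i_m$. The substitute for $\eta'$ is $\mathsf f$ at $i_m$ for the same reason, since $\eta\wedge c$ is $\mathsf f$ at $i_m+1,\dots,j$. By (F) for $A'$, $S$ is $\mathsf f$ at $i_1$. So $\zeta$ is $\mathsf f$ at $0,\dots,i_1$, and (F) for $B$ applies.

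For (N), if $c$ does not occur, use (N) for $B$. Otherwise, as above, it suffices to show that $S$ is false at the first $c$. By (F) for $B$, the substitute for $\theta'$ is false at every $c$ that is followed by another $c$. If there are infinitely many, use (N) for $A'$. If there is a last one, the substitutes for $\theta'$ and $\eta'$ are both false there, either by (N) for $B$ or because the word ends. Then use (F) for $A'$. ∎

Let $K\subseteq\Sigma^+$ be star-free and let $\theta$ be a formula. Apply the lemma to the minimal automaton of $K$, writing letters as conjunctions of literals. Let $\eta_q$ say that the current letter leads from $q$ to a state from which acceptance is possible. Let $\theta_q$ say that $\theta$ holds and the current letter leads from $q$ to an accepting state. We denote the formula for the initial state by $\langle K\rangle\theta$. The lemma and the transfer principle give the following properties.

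- **(K1)** If $\langle K\rangle\theta$ holds on a word, then the word has a prefix in $K$ at whose last position $\theta$ holds.
- **(K2)** If consecutive time points of a segment carry a word of $K$, and $\theta$ is $\mathsf t$ at the last of them, then $\langle K\rangle\theta$ is $\mathsf t$ at the first.
- **(K3)** If they carry a word that has no prefix in $K$ and is not a prefix of a word in $K$, then $\langle K\rangle\theta$ is $\mathsf f$ at the first.

### 4.2 Formulas with One Direction

**Lemma 4.2.** *For every LTL formula $\alpha$ with only future connectives, or only past connectives, one can compute an exact rewriting in LTL.*

*Proof.* We mirror the past case, so that $\alpha$ is a future formula that defines a language $L$ of infinite or of finite words. Read from a time point, an observation has the form $u_0\#u_1\#\cdots\#u_n$. Here $\#$ is a gap, and $u_0$ and all $u_k$ with $k<n$ are nonempty. For infinite words, $n\ge1$ and $u_n$ is empty. For finite words, future formulas have their Boolean values at the positions of $u_n$, since no gap follows. In particular, every future formula is exact when $n=0$. So assume $n\ge1$.

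*Patterns.* Take $h:\Sigma^*\to M$ for $L$ as in Section 2, and let $K_m=h^{-1}(m)\cap\Sigma^+$. A *pattern* is a nonempty language
$$K_{m_0}\Sigma^*K_{m_1}\Sigma^*\cdots K_{m_r}\Sigma^*Z,\qquad r<|M|.$$
For infinite words, $Z=\Sigma^\omega$. For finite words, $Z=\{\varepsilon\}$ or $Z=K_m$ for some $m$.

The observation *displays* the pattern if three conditions hold: $m_0=h(u_0)$; $m_1,\dots,m_r$ is a subsequence of $h(u_1),\dots,h(u_{n-1})$; and, for finite words, $u_n\in Z$.

We claim that if all completions lie in $L$, then the observation displays a pattern contained in $L$. Let
$$X_k=h(u_0)M\,h(u_1)M\cdots h(u_k)M.$$
Then $X_k=X_{k-1}h(u_k)M\subseteq X_{k-1}$. Delete each $u_k$ with $1\le k<n$ and $X_k=X_{k-1}$. Fewer than $|M|$ of the words $u_1,\dots,u_{n-1}$ remain, and the product is still $X_{n-1}$. Together with $u_0$ and $u_n$, the remaining words determine a displayed pattern. Every word in it can be turned into a completion by replacing factors with factors of the same image. So the pattern is contained in $L$. The same argument applies to the complement of $L$.

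*Formulas for patterns.* For a pattern $\pi$ with $Z=\Sigma^\omega$ or $Z=\{\varepsilon\}$, let
$$G_\pi=\langle K_{m_0}\rangle\Diamond^+\langle K_{m_1}\rangle\cdots\Diamond^+\langle K_{m_r}\rangle\mathsf t.$$
If $Z=K_m$, let $\kappa$ define $K_m$. Let $\kappa'$ define the star-free set of nonempty words that have no suffix in $K_m$ and are not a suffix of a word in $K_m$. In this case, let
$$G_\pi=\big(\langle K_{m_0}\rangle\Diamond^+\langle K_{m_1}\rangle\cdots\Diamond^+\langle K_{m_r}\rangle\Diamond^+\kappa\big)\wedge\Diamond(\kappa\wedge\Box\neg\kappa').$$

These formulas have three properties.

(i) *Every word that satisfies $G_\pi$ lies in $\pi$.* This follows from (K1).

(ii) *If the observation displays $\pi$, then $G_\pi$ is $\mathsf t$.* Use (K2) and the fact that $\Diamond^+\beta$ is $\mathsf t$ whenever $\beta$ is $\mathsf t$ at a later time point. If $Z=K_m$, note that $\kappa$ is $\mathsf t$ at the start of $u_n$ and $\kappa'$ is $\mathsf f$ throughout $u_n$.

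(iii) *If no completion lies in $\pi$, then $G_\pi$ is $\mathsf f$.* Suppose that $u_0$ is comparable in the prefix order with a word of $K_{m_0}$. If $Z=K_m$, suppose also that $u_n$ is comparable in the suffix order with a word of $K_m$. Then some completion lies in $\pi$: finish the word of $K_{m_0}$ in the first gap, put words of $K_{m_1},\dots,K_{m_r}$ after it, and put the missing part of the word of $K_m$ at the end of the last gap.

So one of the two suppositions fails. If the first fails, (K3) applies. If the second fails, $\kappa'$ is $\mathsf t$ at the start of $u_n$. Then $\Box\neg\kappa'$ is $\mathsf f$ at all earlier positions, including gaps, and $\kappa$ is $\mathsf f$ throughout $u_n$. Hence the second conjunct is $\mathsf f$.

*The rewriting.* Let $G$ be the disjunction of the $G_\pi$ with $\pi\subseteq L$, and $G'$ the disjunction of those with $\pi\cap L=\emptyset$. Both conditions are decidable, since the languages are regular. Define
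$$\alpha^*=G\vee(\alpha\wedge\neg G').$$
By (i), $\alpha^*$ is equivalent to $\alpha$. If all completions lie in $L$, then $G$ is $\mathsf t$ by the claim and (ii). If none does, then $G'$ is $\mathsf t$ for the same reason, and $G$ is $\mathsf f$ by (iii). ∎

### 4.3 Combining Past and Future

*Proof of Theorem 3.4.* Write $\varphi$ as a Boolean combination of past formulas $\alpha_1,\dots,\alpha_s$ and future formulas $\beta_1,\dots,\beta_t$. Let $F\subseteq\{\mathsf t,\mathsf f\}^s\times\{\mathsf t,\mathsf f\}^t$ be the set of value vectors that make it true. For a set $A$ of vectors, let the past formula $\alpha_A$ say that the values of the $\alpha_i$ form a vector in $A$. Define $\beta_B$ likewise. Using Lemma 4.2, let
$$\varphi^*=\bigvee_{A\times B\subseteq F}(\alpha_A^*\wedge\beta_B^*).$$
This is a rewriting of $\varphi$.

The gaps before and after a time point are filled independently. So the vectors realized by completions form a product $A_0\times B_0$. If this product is contained in $F$, its disjunct is $\mathsf t$. If it is disjoint from $F$, then every $A\times B\subseteq F$ has $A\cap A_0=\emptyset$ or $B\cap B_0=\emptyset$, and so every disjunct is $\mathsf f$. ∎

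## 5 Rewriting with Deadlines

In this section, we prove Theorem 3.5 for a fixed deadline formula $\varphi$. The chain argument of Section 4 no longer works, because the information carried across a gap now includes timestamps. We first derive the theorem from two key lemmas and then prove them.

### 5.1 The Rewriting

For a time point $\tau$ of $w$, let $\mathfrak W(w,\tau)$ be the structure with domain $\mathbb Q_{\ge0}$, the difference constraints, and unary predicates for the following sets: the time points that carry $a$, for each $a\in\Sigma$; the union of the gaps; and $\{\tau\}$.

**Lemma 5.1.** *One can compute a first-order sentence that holds in $\mathfrak W(w,\tau)$ iff $\varphi$ is refuted at $\tau$ in $w$.*

To *erase* a segment other than the first is to merge it and its two neighboring gaps into one gap.

**Lemma 5.2.** *One can compute a number $K$ with the following property. If $\varphi$ is refuted at $\tau$ in $w$, then it remains refuted after erasing all but at most $K$ suitably chosen segments. These include the first segment and that of $\tau$.*

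*Proof of Theorem 3.5.* Fix $k\le K$ and a bit $\iota$. Consider timestamps $a_1\le b_1<\dots<a_k\le b_k$ of events of a timed word, or of time points of an observation. Call the events in $\bigcup_i[a_i,b_i]$ *selected*. They are the time points of an observation $w'$ whose gaps are the intervals $(b_i,a_{i+1})$, the interval $(b_k,\infty)$, and, if $\iota=1$ and $a_1>0$, the interval $[0,a_1)$.

By Lemma 5.1, a first-order formula $\Phi_{k,\iota}(x,\bar a,\bar b)$ says that the endpoints are ordered as above, $x$ is selected, and $\varphi$ is refuted at $x$ in $w'$. In it, the predicates for the gaps and for $\tau$ are replaced by difference constraints.

We next restrict all quantifiers to selected events, by the standard collapse argument (cf. [20]). Consider $\exists z\,\psi$, where the quantifiers of $\psi$ are already restricted. Replace each letter test on $z$ by the statement that some selected event has timestamp $z$ and that letter. Now $z$ is only compared with terms $y+c$, where $c$ is from a finite set and $y$ is $0$, a free variable, or a selected timestamp. Include $0$ among these terms.

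The truth of $\psi$ is constant between consecutive values of the terms and above the largest one. So it suffices to try each nonnegative value of a term, and a point infinitesimally above it. Either substitution turns difference constraints into difference constraints. This replaces $\exists z$ by a finite disjunction and restricted quantifiers.

Now put $\Phi_{k,\iota}$ in negation normal form, and split each quantifier over the $k$ intervals. Let
$$\mathsf E\psi=\Diamond\psi\vee\blacklozenge\psi,\qquad @_y\psi=\mathsf E\,{\downarrow}z.\,(z=y\wedge\psi)\quad(z\text{ fresh}).$$
Translate difference constraints to themselves, and a possibly negated letter test $\lambda$ on $y$ to $@_y\lambda$. Translate the quantifiers by
$$\exists y\in[a_i,b_i]\,\psi\ \mapsto\ \mathsf E\,{\downarrow}y.\,(a_i\le y\le b_i\wedge\hat\psi),$$
$$\forall y\in[a_i,b_i]\,\psi\ \mapsto\ @_{a_i}\big(({\downarrow}y.\,\hat\psi)\ \mathsf U\ ({\downarrow}y.\,(y=b_i\wedge\hat\psi))\big),$$
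where $\hat\psi$ is the translation of $\psi$. On timed words, the translation preserves truth. On an observation with no gap inside any $[a_i,b_i]$, induction shows that the translation of a true formula is $\mathsf t$ at every time point.

Define
$$\chi={\downarrow}x.\bigvee_{k,\iota}\mathsf E{\downarrow}a_1.\,\mathsf E{\downarrow}b_1.\cdots\mathsf E{\downarrow}a_k.\,\mathsf E{\downarrow}b_k.\,(\hat\Phi_{k,\iota}\wedge\gamma_\iota),$$
where $\gamma_1=\mathsf t$ and $\gamma_0=@_{a_1}\neg\mathsf Y\mathsf t$.

If $\chi$ holds at an event of a timed word, then that word is a completion of an observation in which $\varphi$ is refuted at this event. So $\varphi$ is false there. Hence $\varphi\wedge\neg\chi$ is a rewriting of $\varphi$.

If $\varphi$ is refuted at $\tau$ in $w$, take the endpoints of the segments given by Lemma 5.2, and let $\iota=1$ iff $w$ starts with a gap. These choices make $\chi$ evaluate to $\mathsf t$ at $\tau$. So $\varphi\wedge\neg\chi$ evaluates to $\mathsf f$. ∎

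### 5.2 Runs

*Normal Form.* Lemmas 5.1 and 5.2 depend only on the Boolean meaning of $\varphi$, so we may normalize it. We use the usual identities for one-sided constraints (cf. [1]).

If $\inf I=0$ and $I$ is bounded, let $I'$ be the upward closure of $I$. Then
$$\alpha\,\mathsf U_I\,\beta\equiv(\alpha\,\mathsf U_{I'}\,\beta)\wedge\Diamond_I\beta,\qquad\mathsf X_I\alpha\equiv\mathsf X\alpha\wedge\Diamond_{I\setminus\{0\}}\mathsf t.$$
If $\inf I>0$ and $I$ is unbounded, let $I''=\mathbb Q_{\ge0}\setminus I$. Then
$$\alpha\,\mathsf U_I\,\beta\equiv\neg\Diamond_{I''}\neg(\alpha\,\mathsf U_{(0,\infty)}\,\beta),\qquad\mathsf X_I\alpha\equiv\mathsf X\alpha\wedge\neg\Diamond_{I''\setminus\{0\}}\mathsf t.$$
To verify the until identities, consider the first witness for $\beta$ and the last event at a distance in $I''$, respectively.

We also use $\alpha\,\mathsf U_{(0,\infty)}\,\beta\equiv\alpha\wedge\mathsf X(\alpha\,\mathsf U\,\beta)$, $\mathsf X_{(0,\infty)}\alpha\equiv\mathsf X\alpha$, and, if $0\in I$, $\Diamond_I\beta\equiv\beta\vee\Diamond_{I\setminus\{0\}}\beta$. All these identities have mirror images and preserve the polarities of $\alpha$ and $\beta$.

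We may thus assume that $\varphi$ uses only $\mathsf X,\mathsf Y,\mathsf U,\mathsf S$ and positive occurrences of subformulas
$$d_l=\Diamond_{J_l}\beta_l\quad(l\text{ is }\textit{future})\qquad\text{or}\qquad d_l=\blacklozenge_{J_l}\beta_l\quad(l\text{ is }\textit{past}),$$
where $J_l$ is $(0,c_l)$ or $(0,c_l]$. Fix a rational $\delta>0$ with $3\delta<c_l$ for all $l$.

*Types.* A *type* is a set of subformulas that respects $\mathsf t$, $\neg$, and $\vee$. Let $N$ be the number of types. There is an *edge* $s\to s'$ if the following conditions and their mirror images hold.

- $\mathsf X\alpha\in s$ iff $\alpha\in s'$.
- $\alpha\,\mathsf U\,\beta\in s$ iff $\beta\in s$, or $\alpha\in s$ and $\alpha\,\mathsf U\,\beta\in s'$.
- (*Propagation*) If $l$ is future and $d_l\in s$, then $\beta_l\in s'$ or $d_l\in s'$.

A type is *initial* if it contains no $\mathsf Y\alpha$, and contains $\alpha\,\mathsf S\,\beta$ exactly when it contains $\beta$.

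*Pieces and Runs.* From now on, events carry types. A *piece* is a finite nonempty sequence of events with increasing timestamps whose types form a path.

An occurrence of $d_l$ in an event is a *demand*. Its *server* is the nearest event that contains $\beta_l$ and is strictly later, if $l$ is future, or strictly earlier, if $l$ is past. A demand is *open* if it has no server, and *met* if its server is at a distance in $J_l$. To show that a demand is met, it suffices to find any event with $\beta_l$ at such a distance on the correct side. A piece is *tight* if each of its demands is open or met.

A *run* is an infinite sequence of the same kind with four further properties: its timestamps are unbounded; its first type is initial; all its demands are met; and for each subformula $\alpha\,\mathsf U\,\beta$, infinitely many of its types contain $\beta$ or omit $\alpha\,\mathsf U\,\beta$. Finite factors of runs are tight.

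Labeling each event of a timed word with the subformulas true there gives a run, the *true run*. Conversely, if an event of any run contains $\varphi$, then the underlying timed word satisfies $\varphi$ there. This is the usual tableau induction: a positive subformula is true wherever it is in the type, and a negative one is in the type wherever it is true. Each $d_l$ is positive, and its case holds because demands are met.

The next lemma is the timed form of absorption.

**Lemma 5.3.** *Let $(y,s)$ and $(z,s')$ be consecutive events of a run. Insert between them a piece of duration less than $\delta$ whose types form a path from $s'$ to $s$. The result is a run.*

*Proof.* The types still form a path, and the old demands remain met. Consider a new future demand. If a later inserted event contains $\beta_l$, the demand is met. Otherwise, propagation gives $d_l\in s$. The old demand at $y$ then has a server at time $z$ or later, which is closer to the new demand than to $y$. Past demands are symmetric, with $s'$ and $z$ in place of $s$ and $y$. ∎

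A *component* is a set $C$ of types that induces a strongly connected graph with at least one edge. A *$C$-tour* is a piece of duration less than $\delta$, with at most $N^2$ events, whose set of types is $C$. By Lemma 5.3, a $C$-tour can be inserted between any two consecutive events of a run whose types are in $C$.

### 5.3 First-order Definability

Fix $w$ and $\tau$. A piece *fits* if three conditions hold: it has an event with the correct letter at every time point within its time span; its other events lie in gaps; and its event at $\tau$, if it has one, contains $\varphi$. A run *fits* if its underlying word is a completion and its event at $\tau$ contains $\varphi$. Thus $\varphi$ is refuted iff no run fits.

The *summary* of a piece consists of:

- the types and times of its first and last events;
- for each future $l$, the times of the first event with $\beta_l$ and of the first open demand $d_l$;
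- for each past $l$, the times of the last event with $\beta_l$ and of the last open demand $d_l$.

Some entries may be undefined. The *shape* $\sigma$ records the two types and which entries are defined. The rest of the summary is a tuple $\bar x$ of times.

Consider two tight fitting pieces. Whether their concatenation is a tight fitting piece, and what its summary is, are first-order definable from their summaries. The adjacent types must form an edge, the times must increase, and no time point may lie in between. For each future $l$, if the left piece has an open demand and the right piece contains $\beta_l$, then the first $\beta_l$ on the right must meet the first open demand on the left. It then meets all later ones too. The past case is symmetric. Each entry of the new summary is an entry of one of the old ones, selected by their shapes.

**Lemma 5.4.** *One can compute first-order formulas $\mathrm{Sum}_\sigma(\bar x)$, independent of $w$ and $\tau$, such that the following hold in $\mathfrak W(w,\tau)$.*

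*(a) Every summary that satisfies $\mathrm{Sum}_\sigma$ belongs to a tight fitting piece.*

*(b) Let $\pi$ be a finite factor of the true run of any timed word, and suppose that $\pi$ fits. By insertions as in Lemma 5.3, made between events of $\pi$ and inside gaps, $\pi$ can be turned into a piece whose summary satisfies $\mathrm{Sum}_\sigma$ for its shape $\sigma$.*

*Proof.* We give formulas for three kinds of pieces.

*Hidden events.* A single event in a gap is directly definable. Hence so is a tour within a gap.

*Blocks.* The events of a *block* are consecutive time points of one segment. Suppose that they are also consecutive in a timed word. Their true types are then first-order definable from the following parameters: the first and last types of the block and, for each $l$, the time of the nearest $\beta_l$ outside the block on the relevant side, if there is one.

This follows by induction on subformulas. The formula $\mathsf X\alpha$ is determined by the next event, or by the last type. The formula $\alpha\,\mathsf U\,\beta$ holds iff it has a witness in the block, or $\alpha$ holds until the last event and the last type contains $\alpha\,\mathsf U\,\beta$. The formula $d_l$ holds iff it has a witness in the block or at the given outside time. The past connectives are symmetric.

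The block formula says that some choice of parameters defines a tight fitting piece with the given summary. All these properties of a definable labeling are first-order.

*Bridges.* A *$C$-capsule* for a segment is a tight fitting piece that consists of a $C$-tour in the preceding gap, a block as above that covers the segment and has all its types in $C$, and a $C$-tour in the following gap. Its existence is first-order.

The bridge formula says that there are a component $C$ and two $C$-tours $T$ and $T'$ such that:

- each of them lies within a gap, and $T$ ends before $T'$ starts;
- every segment between them has a $C$-capsule;
- the given summary is that of the event sequence $TT'$.

We show that such a summary belongs to a tight fitting piece. Choose the capsules, and contract their tours toward their segments until $T$, the capsules, and $T'$ occupy disjoint time spans. Distances within a capsule only shrink, so it stays tight. The intervals between consecutive parts lie in gaps. Fill each with a connecting path in $C$, so densely that every open subinterval of length $\delta$ contains every type of $C$.

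The result is a fitting piece. It has the same summary as $TT'$, since it uses only types in $C$ and both tours contain all of them.

For tightness, consider a future demand $d_l$. If $\beta_l$ does not occur in $C$, the demand is open. If the demand lies in $T'$, it is open or served within $\delta$. If it lies in a capsule before the closing tour, it is served in the capsule and hence met. Otherwise, it lies in $T$, a closing tour, or a filling. Then the current or next filling, or the next tour, supplies $\beta_l$ within $3\delta$. Past demands are symmetric.

*Conclusion.* Let $\mathrm{Sum}_\sigma$ describe the tight fitting concatenations of at most $3N$ pieces of these three kinds. Then (a) holds.

For (b), cut $\pi$ into maximal factors whose types lie in one strongly connected class of the type graph. There are at most $N$ of them. Call two consecutive events *loose* if the open interval between them lies in a gap. Otherwise, they are consecutive time points of a segment. So a factor without a loose pair is a hidden event or a block.

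If a factor has a loose pair, its class $C$ is a component. Insert two $C$-tours into each of its loose pairs. The part before the first tour is a hidden event or a block, and so is the part after the last tour. Every segment in between is flanked by tours. Together with them, it is a factor of a run and hence a capsule. So the middle part satisfies the bridge formula. ∎

Call a piece *initial* if its first type is initial, it has no open past demand, and no time point precedes it. This is first-order in its summary.

Call a component $C$ *final* if two conditions hold. For each $\alpha\,\mathsf U\,\beta$, some type of $C$ contains $\beta$ or omits $\alpha\,\mathsf U\,\beta$. For each $l$, if $d_l$ occurs in $C$, then so does $\beta_l$.

*Proof of Lemma 5.1.* We claim that some run fits iff there are an initial tight fitting piece $\pi$ whose summary satisfies $\mathrm{Sum}$, and a tour $T$ of a final component in the last gap, such that $\pi T$ is a tight fitting piece. By Lemma 5.4(a), this condition is first-order, and its negation is the required sentence.

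Suppose that some run fits. Then so does the true run of its underlying word. The types that occur infinitely often in the true run form a final component $C$. For past $l$, this uses that timestamps are unbounded. Insert a $C$-tour $T$ between two consecutive events in the last gap whose types are in $C$, and apply Lemma 5.4(b) to the prefix before $T$.

Conversely, extend $\pi T$ by an infinite path in the component $C$ of $T$. Choose unbounded timestamps so that every open interval of length $\delta$ after $T$ contains every type of $C$. Since $C$ is final, the until conditions hold and all new demands are met within $2\delta$. An open future demand $d_l$ of $\pi T$ propagates to the end of $T$. So $d_l$, and hence $\beta_l$, occurs in $C$. The demand must therefore lie in $T$, and it is met within $2\delta$ as well. We have obtained a fitting run. ∎

### 5.4 Few Segments Suffice

We need to combine two summaries into one that is at least as late in every entry. The tool is quantifier elimination for linear orders with monotone relations, due to Simon [22]. We include the short argument because we need a uniform bound.

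A binary relation $R$ is *monotone* if $R(x,y)$, $x'\le x$, and $y\le y'$ imply $R(x',y')$. A *cell* is a set of tuples defined by a conjunction of arbitrary conditions on single coordinates and monotone conditions on ordered pairs of coordinates.

**Lemma 5.5.** *Cells are closed under coordinatewise maximum. For every first-order formula with free variables, one can compute a number $k$ such that, in every $\mathfrak W(w,\tau)$, the formula defines a union of at most $k$ cells.*

*Proof.* Maxima preserve unary conditions. If $R(x,y)$ and $R(x',y')$ with $x\ge x'$, then $R(x,\max(y,y'))$ by monotonicity. This proves the first claim.

For the second, use induction on the formula. Atoms define cells, and intersections of cells are cells. One condition per coordinate and per ordered pair suffices to define a cell. The complement of a monotone relation is monotone with its arguments exchanged. So the complement of a cell in $r$ coordinates is a union of at most $r^2$ cells.

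It remains to show that projections of cells are cells. Let the conditions that involve $z$ be $U(z)$, $R_i(x_i,z)$, and $R'_j(z,x_j)$, some possibly trivial. For fixed $\bar x$, the sets defined by the $R_i$ are upward closed, so one of them is contained in all the others. The same holds for the downward closed sets defined by the $R'_j$. Hence a suitable $z$ exists iff, for all $i$ and $j$,
$$\exists z\,\big(U(z)\wedge R_i(x_i,z)\wedge R'_j(z,x_j)\big).$$
This condition is monotone in $(x_i,x_j)$, or unary if $i=j$. ∎

*Proof of Lemma 5.2.* Call a piece that ends at time $e$ *viable* for a type $s$ if:

- for each future $l$, the time $t$ of its first open demand $d_l$, if there is one, satisfies $e-t<c_l$;
- for each past $l$ with $d_l\in s$, it has a last event with $\beta_l$, at a time $t$ with $e-t<c_l$.

Every nonempty finite prefix of a run is viable for the next type of that run. Let $F_{\sigma,s}$ say that a summary satisfies $\mathrm{Sum}_\sigma$, is initial, and is viable for $s$. Let $K_0$ be the sum of the bounds from Lemma 5.5 for all $F_{\sigma,s}$, and let $K=K_0+2$.

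Erase segments, other than the first and that of $\tau$, as long as $\varphi$ remains refuted. Call the result $w$ again, and let its segments be $W_0,\dots,W_n$. Suppose that there are more than $K$.

*Choosing two runs.* Let $j\ge1$ with $\tau\notin W_j$, and let $e_j$ be the last timestamp of $W_{j-1}$. After erasing $W_j$, some true run fits. Its prefix up to $e_j$ fits $w$. Apply Lemma 5.4(b) to this prefix. We obtain a run $\rho_j$ that fits $w$ with $W_j$ erased. Its prefix $\pi_j$ up to $e_j$ has a summary that satisfies some $F_{\sigma,s}$ in $\mathfrak W(w,\tau)$, where $s$ is the next type of $\rho_j$.

There are more than $K_0$ such indices. So two of them, $i<j$, have the same $\sigma$, the same $s$, and summaries in the same cell. The maximum of these summaries satisfies $F_{\sigma,s}$. By Lemma 5.4(a), it belongs to a tight initial piece $\pi$ that fits $w$, ends at $e_j$, and is viable for $s$. This piece has the shape of $\pi_i$, and each time in its summary is at least the corresponding time for $\pi_i$.

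*Splicing.* Write $\rho_i=\pi_i\,\mu\,\nu$, where $\mu$ consists of the events in $(e_i,e_j]$ and may be empty. Move the events of $\mu$, in order, into $(e_j,e_j+\epsilon)$, and call the result $\mu'$. Choose $\epsilon<\delta$ so small that this interval lies in the gap before $W_j$, precedes $\nu$, and leaves the viability inequalities of $\pi$ true with $e_j+\epsilon$ in place of $e_j$.

Let $\rho=\pi\,\mu'\,\nu$. Its types form a path from an initial type and satisfy the until conditions. Since $W_i$ ends no later than $e_j$, the underlying word is a completion of $w$. The event at $\tau$ lies in $\pi$ or in $\nu$ and contains $\varphi$.

We check the demands. Those of $\pi$ that are not open in $\pi$ are met, since $\pi$ is tight. If a demand of $\rho_i$ and its server both lie in $\mu\nu$, their distance is now below $\epsilon$ or has not increased. Two kinds of demands remain.

1. *An open future demand of $\pi$.* It is no earlier than the first open demand $d_l$ of $\pi_i$. Consider the server of the latter in $\rho_i$. If this server lies in $\nu$, it has not moved, and it meets our demand too. If it lies in $\mu$, it now precedes $e_j+\epsilon$, and it meets our demand by viability.

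2. *A past demand of $\mu\nu$ whose server was in $\pi_i$.* The last $\beta_l$ of $\pi$ is no earlier than that server. So a demand in $\nu$ is still met. For a demand in $\mu$, propagation back to the first event of $\mu$ gives $d_l\in s$. The moved demand is then met by viability.

Thus $\rho$ is a run that fits $w$. This contradicts the assumption that $\varphi$ is refuted. ∎

## 6 Limits of Rewriting

In this section, we prove Theorem 3.6. A constraint that is not a deadline can pass a bit from one gap to the next. Certain violation can then depend on a parity, which the three-valued semantics cannot compute.

**Lemma 6.1.** *Consider a connective $\mathsf U_I$ or $\mathsf S_I$ with a polarity in which it is not a deadline. There is a formula whose only timed connective is this one, in this polarity, and that has no violation-complete clocked rewriting, even with arbitrary rigid predicates.*

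*Proof.* We use propositions $k,e,b,z,p$ and a rational $D>0$, chosen below. For $x\in\{0,1\}^n$, the observation $w_x$ has time points at $0,D,\dots,nD$, each followed by a gap. At time $iD$, $k$ holds and $p$ does not. Moreover, $e$ holds iff $i$ is even, $z$ holds iff $i=n$, and $b$ holds iff $i\ge1$ and $x_i=1$.

Write $\alpha^1=\alpha$ and $\alpha^0=\neg\alpha$, and let $\oplus$ be exclusive or. For an operator $\mathsf N$, let
$$\mathit{Link}=\bigwedge_{r,s\in\{0,1\}}\Box\Big(k\wedge e^r\wedge(\mathsf Xp)^s\to\mathsf N\big(k\wedge e^{1-r}\to(\mathsf Xp\oplus b)^s\big)\Big),$$
$$\varphi=\neg\mathsf Xp\wedge\Box(z\to\neg\mathsf Xp)\wedge\mathit{Link}.$$

*Negative polarity, with $\sup I<\infty$.* Choose $D\in I$ with $2D>\sup I$. For until, let $\mathsf N=\Box_I$. For since, let $\mathsf N=\blacksquare_I$ and exchange $\mathsf Xp$ with $\mathsf Xp\oplus b$ in $\mathit{Link}$.

*Positive polarity, with $\inf I>0$.* Choose $d\in I$ with $d<2\inf I$, and let $D=2d$ and $\mathsf N=\mathsf{XX}$. Add to $\varphi$ the conjunct
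$$\Box\bigvee_{r\in\{0,1\}}\big(k^r\wedge\mathsf Xk^{1-r}\wedge(k^r\,\mathsf U_I\,k^{1-r})\big).$$
For since, use $\mathsf X(k^{1-r}\,\mathsf S_I\,k^r)$ in place of the until formula. The conjunct says that $k$ alternates and that consecutive events are at a distance in $I$. The number of steps from $iD$ to $(i+1)D$, for $i<n$, is then even and less than four. Hence it is two.

In each case, suppose that a completion of $w_x$ satisfies $\varphi$ at time $0$. Let $v_i$ be the value of $\mathsf Xp$ at $iD$. Then $v_0=0$, $v_{i+1}=v_i\oplus x_{i+1}$, and $v_n=0$. So $x$ has even parity.

Conversely, let $x$ have even parity. Take the completion with events at exactly the multiples of $D/2$. At $(i+\frac12)D$, only $p$ may hold, and it does iff $i\le n$ and $x_1\oplus\dots\oplus x_i=1$. At $iD$ with $i>n$, $k$ holds, $e$ is as at $nD$, and all other propositions are false. From $iD$, the operator $\mathsf N$ inspects no event with $k$ other than the neighboring one and possibly the event itself. So this completion satisfies $\varphi$.

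Thus $\varphi$ is refuted at time $0$ in $w_x$ iff $x$ has odd parity. By soundness, a violation-complete rewriting $\psi$ would have the value $\mathsf f$ there for exactly these $x$.

For a fixed $\psi$, there are only polynomially many triples of a subformula, a position of $w_x$, and a partial assignment of timestamps to variables. Introduce two gates for each triple, saying that its value is $\mathsf t$ and that it is $\mathsf f$. The functions $\mathrm{tp}$ and $\mathrm{mc}$, the rigid predicates, and all propositions other than $b$ do not depend on $x$. So the semantic clauses yield circuits of polynomial size, constant depth, and unbounded fan-in that compute parity. No such circuits exist [10]. ∎

*Proof of Theorem 3.6.* The "if" directions are Theorems 3.5 and 3.4. Lemma 6.1 gives the converse of (a).

For the converse of (b), take a timed member of $\mathcal O$. Its connective fails to be a deadline in at least one polarity. Let $\varphi$ be the corresponding formula from Lemma 6.1. Either $\varphi$ or $\neg\varphi$ is in $\mathrm{MTL}[\mathcal O]$, and an exact rewriting of either would yield a violation-complete rewriting of $\varphi$. ∎

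**Remark 6.2.** The observations of [3] may also have time points with partly known letters. Theorems 3.4 and 3.5 fail if these are admitted. Take the LTL formula $\varphi$ above with $\mathsf N=\mathsf{XX}$ and no additional conjunct. Replace each bounded gap of $w_x$ by one time point where $p$ is unknown and all other propositions are false. The same parity argument applies. ◁

## 7 Monitoring Application

In this section, we apply the results to the monitor of [3]. After each message, that monitor has reported exactly the Boolean values of its formula at the time points of the current observation [3, Section 5.3]. This gives the following corollary.

**Corollary 7.1.** *Suppose that each message that reports an event gives its full letter. Messages may be delayed, reordered, or lost arbitrarily.*

*(a) For an LTL formula $\varphi$, run the monitor on the rewriting from Theorem 3.4. It reports a verdict for a time point exactly when all completions of the current observation first agree on the value of $\varphi$ there.*

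*(b) For a deadline formula $\varphi$, run it on the rewriting from Theorem 3.5, with timestamps supplied in a register. It is sound, and it reports a violation exactly when $\varphi$ is first refuted.*

The rewriting in (b) may report satisfaction later than $\varphi$ itself would, or not at all. Monitoring both formulas retains all the original verdicts.

As in [3], completeness is relative to the observation, which does not record how many events a gap contains. Sequence numbers may reveal this number. Exploiting it amounts to introducing time points with unknown letters, the setting of Remark 6.2.

The rewriting is computed once, before monitoring, and does not depend on the stream. Our constructions can produce very large formulas, and we make no claim about their practicality. Some cost is unavoidable. An exact rewriting of $\mathsf X\alpha$, evaluated on an observation with one time point, decides whether the future LTL formula $\alpha$ is satisfiable.

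## 8 Related Work

*Compositional and Thorough Semantics.* Bruns and Godefroid [6] distinguish compositional three-valued evaluation from the thorough semantics, which quantifies over completions. Rewriting a formula so that the two agree is known as semantic minimization. Reps, Loginov, and Sagiv [21] study it for propositional logic, and Section 4.3 adapts the prime-implicant idea from that setting. Godefroid and Huth [12] study it over partial Kripke structures, where it is possible within the modal $\mu$-calculus but not always within CTL.

Kuperberg [18] shows that a monotone first-order language of words need not have a positive first-order definition. His monotonicity refines individual letters. Our positive results rely on the refinement of [3], which inserts arbitrarily many events into a gap. To our knowledge, semantic minimization has not been studied for that refinement.

The induction in Lemma 4.1 is Wilke's [23], and Boker, Lehtinen, and Sickert [5] also express automaton reachability in LTL. What we add there are the three-valued guarantees (T) and (F).

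*In-order Monitoring.* Kupferman and Vardi [19] separate bad prefixes from the informative ones that a formula's syntax exposes. Ho, Ouaknine, and Worrell [14] monitor MTL with respect to informative prefixes. Complete automata-based monitors are given by Bauer, Leucker, and Schallhart [4] for LTL and TLTL, and by Grosen et al. [13] for MITL. In our terms, in-order monitoring has only the final gap.

*Incomplete Traces.* The approach of [3] is implemented in POLÍMON [17]. Joshi, Tchamgoue, and Fischmeister [15] and Kauffman, Havelund, and Fischmeister [16] identify properties whose verdicts tolerate faulty channels. Cimatti et al. [7] and Fränzle et al. [9] use timed automata to monitor under partial observability and parametric delay. Lemma 6.1 does not limit such methods, since it concerns rewriting only. Amarilli, Labbe, and Paperman [2] study the resources needed to test membership in a regular language when the letters of a word of known length arrive out of order.

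## 9 Conclusion

When messages describe their events in full, the three-valued semantics of [3] can be made exact for all of LTL by rewriting. With frozen timestamps, it can be made violation-complete for all deadline formulas. Among the fragments determined by until and since connectives and their polarities, neither result can be extended. Both constructions rest on the fact that boundedly many segments witness a certain violation, however many messages are missing. It remains open how small the rewritings can be, and which specifications with data values admit them.
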